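# LARGE-SAMPLE COLLAPSE OF PROJECTIVE NONNEGATIVE MATRIX FACTORIZATION: A NECESSARY AND SUFFICIENT CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Projective Nonnegative Matrix Factorization with α-divergence (α-PNMF) differs from α-NMF by one constraint, which is credited with its sparsity and its ability to cluster. We ask whether this constraint survives when the number of samples grows. For independent, identically distributed samples with finite second moment, and with proportions bounded away from zero if α ≤ 0, we give a necessary and sufficient condition for the two optimal errors per sample to have the same limit. For α > 0 the condition holds at every rank for every such distribution with full support. For separable mixtures whose sample sizes are independent of their proportions, it holds exactly when the size is unbounded (α > 0), has no exponential moment (α = 0), or has an infinite moment of order 2 − 1/α (α < 0). In such a mixture model with pure samples, power-law sizes and α > 0, the optimal factor concentrates its Euclidean norm on a bounded number of samples. Its columns become orthogonal, although a fraction of its rows arbitrarily close to one can be free of zeros. All results concern global minimizers.

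## 1 Introduction

*Nonnegative Matrix Factorization* (NMF) [9] describes each sample as a mixture of a few basis vectors. *Projective NMF* (PNMF) [16] ties the basis to the mixing coefficients through the approximation $\mathbf X\approx\mathbf W\mathbf W^T\mathbf X$. Although no orthogonality is imposed, the resulting $\mathbf W$ is often nearly orthogonal and can serve as a cluster indicator [14].

Yang and Oja [15] combined PNMF with the α-divergence. They reported more orthogonal factors and better clusterings than those of α-NMF [4], and suggested that the smaller number of parameters explains the clustering results. An exact fit is indeed very restrictive: it is possible only if the samples lie on at most $r$ rays, where $r$ is the number of columns of $\mathbf W$.

In this paper we ask whether an approximate fit remains restrictive when there are many samples. The question arises from the particular combination in [15]. The α-divergence weights a sample by its size, whereas the projection weights it by the square of its size. A few large samples can therefore steer the basis at almost no cost. We obtain three results.

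1. For α > 0, appending $r$ suitable samples, each κ times larger than any other, lets α-PNMF match any given α-NMF up to $O(\kappa^{-1/2})$ per unit of mass. This order is optimal (Theorem 1).
2. Under the sampling assumptions of the abstract, we determine exactly when α-PNMF and α-NMF have the same limiting error, for every real α (Theorem 2). We also identify all distributions for which the α-PNMF error tends to zero (Corollary 2).
3. In a mixture model with power-law sizes and α > 0, the orthogonality score used in [15] tends to its maximum, while the rows of the optimal factor encode soft mixtures (Theorem 3).

Section 2 recalls the two methods and the closest earlier work. Section 3 proves the first two theorems. Section 4 applies them to basis estimation, clustering and orthogonality, and Section 5 concludes.

## 2 Related Work

### 2.1 NMF with α-divergence

We store $N$ nonzero samples $x_i\in\mathbb R_+^d$ as the rows of $\mathbf X$, so that $\mathbf W$ acts on the samples as in the clustering application of [15]. Write $|\cdot|$ for the sum of absolute entries and Δ for the probability simplex in $\mathbb R^d$. We call $s_i=|x_i|$ the *size* and $\theta_i=x_i/s_i$ the *shape* of a sample.

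The α-divergence [1] is

$$D(x\|y)=\sum_j x_j\,\varphi(y_j/x_j),\qquad \varphi(t)=\frac{\alpha+(1-\alpha)t-t^{1-\alpha}}{\alpha(1-\alpha)},$$

with the limits $t-1-\log t$ at α = 1 and $t\log t-t+1$ at α = 0. For α > 0, a term with $x_j=0$ equals $y_j/\alpha$. For matrices we sum over the rows.

The function $D$ is nonnegative, lower semicontinuous, jointly convex and homogeneous of degree one, and it vanishes only at $x=y$. Convexity and homogeneity give

$$D(\theta\|y)\ge\varphi(|y|)\qquad(\theta\in\Delta).\tag{1}$$

Note that $\varphi(t)/t$ is bounded away from zero for $t\ge2$. For α > 0 we have $\varphi'\le1/\alpha$, and hence

$$D(x\|y+z)\le D(x\|y)+|z|/\alpha\qquad(z\ge0).\tag{2}$$

After normalizing the basis, α-NMF minimizes

$$\mathcal J_N=\frac1N\sum_i s_i\,D(\theta_i\|Hu_i)\tag{3}$$

over matrices $H$ with columns $h_1,\dots,h_r\in\Delta$ and vectors $u_i\in\mathbb R_+^r$. Denote the minimum by $M_N$.

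### 2.2 Projective NMF

The optimal α-PNMF error is

$$P_N=\frac1N\min_{\mathbf W\in\mathbb R_+^{N\times r}}D(\mathbf X\|\mathbf W\mathbf W^T\mathbf X)\ \ge\ M_N .$$

Sparsity is assessed in [15] by

$$\tau=1-\frac{\|\mathbf R-\mathbf I\|_F}{r(r-1)},$$

where $\mathbf R$ holds the cosines between the columns of $\mathbf W$.

The link between nonnegative projections and partitions goes back to the structure of nonnegative idempotent matrices [6]. Least squares PNMF is related to k-means in [5, 14]. With orthogonality imposed explicitly, NMF becomes a clustering problem both for least squares [12] and for the Kullback-Leibler divergence [10]. To our knowledge, the large-sample behavior of the projective constraint has not been determined.

### 2.3 Consistency and Extreme Observations

Consistency is known for k-means [11] and for factorizations in which each sample chooses its coefficients separately [7]. In PNMF the coefficients of all samples are coupled.

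The mechanism we use is known in other settings. Entropy minimizers can have singular parts [2]. Extreme observations can dominate a misspecified moment constraint [3, 13]. Whether expectations are bounded over a divergence ball depends jointly on the divergence and on the tail of the reference distribution [8]. Lemma 2 below is a version of this last principle, proved by the standard Young duality.

## 3 α-PNMF in Large Samples

### 3.1 Centroid Form

**Lemma 1.** *α-PNMF is the minimization of (3) subject to*

$$\sum_i s_i^2u_{ik}(\theta_i-h_k)=0,\qquad k=1,\dots,r.\tag{4}$$

*With $m_k=\sum_is_i^2u_{ik}$, the correspondence is $W_{ik}=s_iu_{ik}/\sqrt{m_k}$, and row $k$ of $\mathbf W^T\mathbf X$ is $\sqrt{m_k}\,h_k$.*

*Proof.* Given $\mathbf W$, write row $k$ of $\mathbf W^T\mathbf X$ as $\lambda_kh_k$ with $h_k\in\Delta$, and put $u_{ik}=\lambda_kW_{ik}/s_i$. Then $m_k=\lambda_k^2$, equation (4) holds, and row $i$ of $\mathbf W\mathbf W^T\mathbf X$ is $s_iHu_i$. Conversely, given (4), the stated $\mathbf W$ reproduces these rows. A zero column corresponds to $m_k=0$, in which case we take $h_k=\theta_1$. □

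The minimum is attained, because (4) defines a closed set and (1) bounds the $u_i$ on sublevel sets. Observe that (3) uses the weights $s_i$, while (4) uses $s_i^2$.

### 3.2 The Effect of $r$ Large Samples

**Theorem 1.** *Let α > 0 and κ ≥ 1. Let $\mathbf Y$ have $N$ rows of size at most one, and let $\widehat{\mathbf Y}=\mathbf GH^T$ with $\mathbf G\ge0$ and $h_k\in\Delta$. Form $\mathbf X$ by appending the rows $\kappa h_1,\dots,\kappa h_r$ to $\mathbf Y$. Then*

$$\min_{\mathbf W\ge0}D(\mathbf X\|\mathbf W\mathbf W^T\mathbf X)\le D(\mathbf Y\|\widehat{\mathbf Y})+\frac{3|\widehat{\mathbf Y}|}{\alpha\sqrt\kappa}.\tag{5}$$

*The order $\kappa^{-1/2}$ cannot be improved by any choice of $r$ appended rows of size at most κ, already for $r=d=2$.*

*Proof.* Let $y_i$ be the rows of $\mathbf Y$, and put

$$n_k=\sum_iG_{ik},\qquad q_k=\sum_iG_{ik}y_i,\qquad \lambda_k=\kappa^2+n_k\sqrt\kappa .$$

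Then $|q_k|\le n_k$ and $\sum_kn_k=|\widehat{\mathbf Y}|$. Take $W_{ik}=G_{ik}/\sqrt{\lambda_k}$ for $i\le N$, take $W_{N+k,k}=\sqrt{\lambda_k}/\kappa$, and set the other entries to zero. Rows $i\le N$ and $N+k$ of $\mathbf W\mathbf W^T\mathbf X$ are, respectively,

$$\sum_kG_{ik}\Big(h_k+\frac{q_k}{\lambda_k}\Big)\qquad\text{and}\qquad\kappa h_k+\frac{n_kh_k}{\sqrt\kappa}+\frac{q_k}{\kappa}.$$

They exceed the rows of $\widehat{\mathbf Y}$ and the appended rows by nonnegative vectors of total mass at most

$$\sum_k\Big(\frac{n_k^2}{\lambda_k}+\frac{n_k}{\sqrt\kappa}+\frac{n_k}\kappa\Big)\le\frac{3|\widehat{\mathbf Y}|}{\sqrt\kappa}.$$

Now (2) gives (5).

For optimality, let $\mathbf Y$ contain $n\ge\kappa^2$ copies of each of $e_1$, $e_2$ and $(e_1+e_2)/2$. It has an exact rank-two factorization. Append any two rows of size at most κ, and let the total α-PNMF error be $\varepsilon n$. We show that $\varepsilon\ge c/\sqrt\kappa$ with $c>0$ depending only on α. We may assume that ε is below a small constant depending on α.

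Some copy of $e_1$ has error at most ε. Its reconstruction has mass at least $1/2$ and second coordinate at most $\alpha\varepsilon$. Thus some basis vector, say $h_1$, has second coordinate at most $2\alpha\varepsilon$. In the same way, $h_2$ has first coordinate at most $2\alpha\varepsilon$.

At least $n/2$ midpoints have error at most $2\varepsilon$, and these must have $u_{i1}\ge1/4$. The second coordinate of (4) therefore gives $2\alpha\varepsilon m_1\ge n/16$. On the other hand, (1) and the inequality $t\le2+C\varphi(t)$, with $C=C(\alpha)$, give

$$m_1\le\sum_is_i^2|u_i|\le2(3n+2\kappa^2)+C\kappa\varepsilon n\le(10+C\kappa\varepsilon)n .$$

Hence $10\varepsilon+C\kappa\varepsilon^2\ge1/(32\alpha)$, which proves the claim. □

If $\widehat{\mathbf Y}$ is an optimal α-NMF of $\mathbf Y$, then $D(\mathbf Y\|\widehat{\mathbf Y})$ is also the optimal α-NMF error of $\mathbf X$. So $r$ samples suffice to make the constraint nearly inactive, however large $N$ is.

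### 3.3 The Criterion

We now determine when such samples appear by themselves. From here on, $x,x_1,x_2,\dots$ are independent and identically distributed, and $d$, $r$ and α are fixed. Let Θ be the support of the shape θ of $x$. We assume throughout:

**(A)** $\mathbb Es^2<\infty$. If α ≤ 0, every vector in the compact set Θ has positive entries.

The population version of α-NMF is

$$M=\inf_{H,u}\ \mathbb E\big[s\,D(\theta\|Hu(x))\big],\tag{6}$$

where $h_k\in\Delta$ and $u(\cdot)\in\mathbb R_+^r$ is measurable. It is finite, as a uniform basis shows. We prove below that minimizers exist and have essentially bounded $u$.

Call a Borel set $U\subset\Delta$ *light* if it satisfies the condition in Table 1.

**Table 1.** Light sets, and the cost function ψ used in the proofs.

| range | $U$ is light if | $\psi(b)$ |
|---|---|---|
| α > 0 | $s$ is essentially bounded on $\{\theta\in U\}$ | $b$ |
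| α = 0 | $\mathbb E[e^{ts};\theta\in U]<\infty$ for some $t>0$ | $b\log(e+b)$ |
| α < 0 | $\mathbb E[s^{2-1/\alpha};\theta\in U]<\infty$ | $b+b^{1-\alpha}$ |

The set $\Theta_\infty$ of *heavy shapes* consists of the points of Δ that have no light neighborhood. It is a compact subset of Θ. Finite unions of light sets are light, so every compact subset of $\Delta\setminus\Theta_\infty$ is light.

For a minimizer $(H,u)$ of (6), put

$$\mu_k=\mathbb E[s^2u_k],\qquad\bar\theta_k=\mathbb E[s^2u_k\theta]/\mu_k .$$

We call the minimizer *balanced* if

$$h_k\in\operatorname{conv}\big(\{\bar\theta_k\}\cup\Theta_\infty\big)\quad\text{whenever }\mu_k>0.\tag{7}$$

Constraint (4) suggests the condition $h_k=\bar\theta_k$. Condition (7) allows $h_k$ to move freely toward the heavy shapes.

**Theorem 2.** *Assume (A). Then $M_N\to M$ almost surely, and the following dichotomy holds.*

*(i) If (6) has a balanced minimizer, then $P_N\to M$ almost surely. Moreover, every limit point of the optimal α-PNMF bases $H$ is the basis of a minimizer of (6).*

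*(ii) Otherwise, $\liminf P_N>M$ almost surely.*

### 3.4 Convergence Proof

The function ψ in Table 1 is convex and increasing. It satisfies $\psi(0)=0$, $\psi(b)\ge b$ and $\psi(2b)\le C\psi(b)$, and also $\psi(b)\le C\varphi(b)$ for $b\ge2$. Furthermore,

$$D(\theta\|y+z)\le D(\theta\|y)+C_L\,\psi(|z|)\qquad(\theta\in\Theta,\ |y|\le L,\ z\ge0).\tag{8}$$

For α > 0 this is (2). For α ≤ 0, the entries of θ are at least some $c>0$. The increase is then at most $|z|\,\varphi'((L+|z|)/c)$, where $\varphi'(t)=(1-t^{-\alpha})/\alpha$, or $\log t$ at α = 0. This gives (8).

The first lemma compares the weight that samples carry in (4) with their cost in (3).

**Lemma 2.** *(a) Let $U$ be light. Almost surely, for all arrays $b_i=b_i^N\ge0$ and along every subsequence,*

$$\sum_{i\le N}s_i\psi(b_i)=o(N)\quad\Longrightarrow\quad\sum_{i\le N,\ \theta_i\in U}s_i^2b_i=o(N).$$

*(b) Let $U$ not be light. For all ε > 0 and λ ≥ 0 there is a bounded measurable $b(x)\ge0$, vanishing for $\theta\notin U$, with $\mathbb E[s\psi(b)]\le\varepsilon$ and $\mathbb E[s^2b]=\lambda$.*

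*Proof.* Let $\psi^*(y)=\sup_{b\ge0}(yb-\psi(b))$.

- For α > 0, it is $0$ when $y\le1$ and infinite otherwise.
- For α = 0, it lies between $e^{y-1}-e$ and $e^{y-1}$.
- For α < 0, it is a positive multiple of $(y-1)_+^{1-1/\alpha}$.

Thus $U$ is light exactly when $\mathbb E[s\psi^*(ts);\theta\in U]<\infty$ for some $t>0$.

(a) Fix such a $t$ and an integer $T$. If $s_i\le T$, then $s_i^2b_i\le Ts_i\psi(b_i)$. If $s_i>T$, use $ts_i^2b_i\le s_i\psi(b_i)+s_i\psi^*(ts_i)$. By the strong law,

$$\limsup\frac1N\sum_{\theta_i\in U}s_i^2b_i\le\frac1t\,\mathbb E[s\psi^*(ts);\theta\in U,\ s>T].$$

Let $T\to\infty$.

(b) Consider bounded $b\ge0$ vanishing for $\theta\notin U$. Suppose that for some $\Lambda\in(0,\infty)$, the bound $\mathbb E[s\psi(b)]\le\varepsilon$ implies $\mathbb E[s^2b]\le\Lambda$. For any $b$, convexity lets us apply this to $b/(1+\mathbb E[s\psi(b)]/\varepsilon)$. We obtain

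$$\mathbb E\big[s\,(tsb-\psi(b))\big]\le\varepsilon,\qquad t=\varepsilon/\Lambda .$$

On $\{\theta\in U\}$, choose $b(x)$ to maximize the integrand over $\{0,1/n,2/n,\dots,n\}$, and let $n\to\infty$. Fatou's lemma gives $\mathbb E[s\psi^*(ts);\theta\in U]\le\varepsilon$, a contradiction. So $\mathbb E[s^2b]$ can be made arbitrarily large, and scaling $b$ down gives the value λ. □

The next lemma describes nearly optimal factorizations. It does not assume (4). Put $\pi_N=N^{-1}\sum_is_i\delta_{(x_i,u_i)}$.

**Lemma 3.** *Every minimizer of (6) has essentially bounded $u$. Almost surely, the following holds for all factorizations $(H^N,u_1^N,\dots,u_N^N)$ with $\limsup\mathcal J_N\le M$ along a subsequence. We have $\mathcal J_N\to M$. Along a further subsequence, $H^N\to H$ and $\pi_N\to\pi$ weakly, with $\int D(\theta\|Hu)\,d\pi=M$. If $\bar u(x)$ is the conditional mean of $u$ under π, then $(H,\bar u)$ minimizes (6). For some $L\ge2$, we have $|u|\le L-1$ π-almost everywhere, and*

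$$\frac1N\sum_{|u_i|<L}s_i^2u_{ik}\theta_i\to\mathbb E[s^2\bar u_k\theta],\tag{9}$$

$$\sum_{|u_i|\ge L}s_i\psi(|u_i|)=o(N).\tag{10}$$

*Proof.* First consider any $H$, and any measure π on pairs $(x,u)$ whose $x$-marginal is the law of $x$ weighted by $s$. Suppose that $\int D(\theta\|Hu)\,d\pi$ is finite. By (1), the conditional mean $\bar u$ is finite. Jensen's inequality gives

$$\int D(\theta\|Hu)\,d\pi\ge\mathbb E[sD(\theta\|H\bar u)]\ge M.\tag{11}$$

Let $u^0=(1/r,\dots,1/r)$ and $B=\sup_\Theta D(\theta\|Hu^0)$. For α < 1, continuity gives $B<\infty$. For α ≥ 1, finiteness of the integral forces $Hu^0$ to be positive in every coordinate that does not vanish identically on Θ, so again $B<\infty$.

Suppose now that the integral equals $M$. Then $\varphi(|u|)\le B$ π-almost everywhere. Otherwise, by (1), replacing $u$ with $u^0$ where $\varphi(|u|)>B$ would bring the integral below $M$, contrary to (11). Hence $|u|\le L-1$ for some $L\ge2$. This applies in particular to minimizers of (6).

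Almost surely, the $x$-marginals of $\pi_N$ converge weakly to the law of $x$ weighted by $s$. Also, $s$ is uniformly integrable under them, because $\mathbb Es^2<\infty$. By (1), the integrals $\int\varphi(|u|)\,d\pi_N$ are eventually bounded along the subsequence, so the measures are tight. Pass to limits $H$ and π. Lower semicontinuity gives

$$M\ge\liminf\mathcal J_N\ge\int D(\theta\|Hu)\,d\pi,$$

and so equality holds throughout (11). The argument applies to every further subsequence, which shows that $\mathcal J_N\to M$.

Choose $L$ as above. The function $su_k\theta\,\mathbf 1\{|u|<L\}$ is π-almost everywhere continuous and has norm at most $Ls$. This gives (9).

The function $D(\theta\|Hu)\mathbf 1\{|u|<L\}$ is nonnegative and lower semicontinuous. Hence the samples with $|u_i|<L$ already contribute at least $M-o(1)$ to $\mathcal J_N$, and the others contribute $o(1)$. Since $\psi\le C\varphi$ on $[2,\infty)$, (1) gives (10). □

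*Proof of Theorem 2.* Applying the strong law to nearly optimal pairs in (6) gives $\limsup M_N\le M$. Lemma 3 then shows that $M_N\to M$ and that (6) has a minimizer.

(i) Let $(H,u)$ be balanced, with $|u|\le L$. Columns with $\mu_k=0$ are left zero. For each other column write

$$h_k=\beta\bar\theta_k+\sum_p\beta_py_p$$

as a finite convex combination with $y_p\in\Theta_\infty$.

Fix a small ε > 0. Put $\beta'=\beta$ if β > 0, and $\beta'=\varepsilon$ otherwise. Lemma 2(b) gives bounded functions $b_{kp}$, vanishing unless $|\theta-y_p|<\varepsilon$, with

$$\mathbb E[s\psi(b_{kp})]\le\varepsilon,\qquad\mathbb E[s^2b_{kp}]=\mu_k\beta_p/\beta'.$$

Put $b_k=\sum_pb_{kp}$. The mean of θ under the weight $s^2(u_k+b_k)$ is within $3\varepsilon$ of $h_k$. Moreover $\mathbb E[s\psi(|b|)]\le C\varepsilon$, with $C$ independent of ε.

Let $h_k'$ be the corresponding sample mean. Almost surely, $|h_k'-h_k|\le4\varepsilon$ for large $N$. Then $h_k'\ge(1-\delta)h_k$ entrywise, where δ is $4\varepsilon$ divided by the smallest positive entry of $H$. We may assume $\delta\le1/2$. Set

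$$u_i=\frac{u(x_i)+b(x_i)}{1-\delta}.$$

These coefficients satisfy (4) with the basis $H'$. Furthermore, $H'u_i=Hu(x_i)+z_i$ with $z_i\ge0$ and

$$|z_i|=|u_i|-|u(x_i)|\le2\delta L+2|b(x_i)|.$$

By (8) and the strong law,

$$\limsup P_N\le M+C_L\,\mathbb E[s\psi(2\delta L+2|b|)]\le M+C'\varepsilon .$$

Let $\varepsilon\to0$ along a sequence and use $P_N\ge M_N$. The statement about bases follows from Lemma 3.

(ii) For integers $n\ge1$, let $U_n$ be the set of shapes at distance at least $1/n$ from $\Theta_\infty$. (If $\Theta_\infty$ is empty, $U_n=\Delta$.) These sets are light. Work on the almost sure event on which Lemma 3 holds and Lemma 2(a) holds for every $U_n$.

Suppose that $\liminf P_N\le M$. Apply Lemma 3 to the α-PNMF minimizers. We show that the limit $(H,\bar u)$ is balanced.

Fix $k$ with $\mu_k>0$. By (4), $h_k^N$ is the mean of the $\theta_i$ with weights $s_i^2u_{ik}$. Divide the samples into three groups.

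- Those with $|u_i|<L$ have total weight $N(\mu_k+o(1))$, and their mean tends to $\bar\theta_k$, by (9).
- Those with $|u_i|\ge L$ and $\theta_i\in U_n$ have total weight $o(N)$, by (10) and Lemma 2(a).
- The remaining ones have shapes within $1/n$ of $\Theta_\infty$.

Therefore $h_k$ is within $1/n$ of the compact set $\operatorname{conv}(\{\bar\theta_k\}\cup\Theta_\infty)$. As $n$ is arbitrary, (7) holds. So a balanced minimizer exists, contrary to the hypothesis of (ii). □

**Remark 1:**

Least squares PNMF behaves differently. From (4) and $\big||u_i|-1\big|\le|\theta_i-Hu_i|$ we get

$$\sum_{i,k}s_i^2u_{ik}\|\theta_i-h_k\|_2^2=\sum_is_i^2\,\theta_i^T(|u_i|\theta_i-Hu_i)\le2\sum_is_i^2|\theta_i-Hu_i|.$$

Since $\|\theta_i-h_k\|_2^2\le2$, it follows that

$$\sum_is_i^2\min_k\|\theta_i-h_k\|_2^2\le4\sum_is_i^2|\theta_i-Hu_i|\le4\sqrt d\,\Big(\sum_is_i^2\Big)^{1/2}\|\mathbf X-\mathbf W\mathbf W^T\mathbf X\|_F .$$

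Thus an exact fit allows at most $r$ shapes. When $\mathbb Es^2<\infty$, a squared error of $o(N)$ also forces the shapes to cluster at $r$ points. The corollaries below show that an α-divergence of $o(N)$ need not do so.

## 4 Applications

### 4.1 Basis Estimation

**Corollary 1.** *Let α > 0 and $\mathbb Es^2<\infty$. Suppose that the support of $x$ contains arbitrarily large multiples of every coordinate vector. Then, for every $r$, almost surely $P_N-M_N\to0$, and every limit point of the α-PNMF bases is a population α-NMF basis.*

*Proof.* Every coordinate vector is a heavy shape. So $\operatorname{conv}\Theta_\infty=\Delta$, and every minimizer is balanced. □

Subject to the second moment condition, this covers every positive density on the orthant. It also covers every mixture of independent Poisson counts with positive means, with zero samples discarded. The values α = 0.5, 1, 2 used in [15] all lie in this range.

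### 4.2 Clustering

We next describe everything that α-PNMF can fit with vanishing error. Put $K=\operatorname{conv}\Theta_\infty$.

**Corollary 2.** *Assume (A). If*

$$\Theta\subset\{v_1,\dots,v_a\}\cup\operatorname{conv}\{g_1,\dots,g_b\}\tag{12}$$

*for some $v_p\in\Delta$ and $g_q\in K$ with $a+b\le r$, then $P_N\to0$ almost surely. Otherwise $\liminf P_N>0$ almost surely.*

*Proof.* Under (12), use the $v_p$ and $g_q$ as the basis. Represent a sample of shape $v_p$ by that column alone, and every other sample by a convex combination of the $g_q$. This is a balanced minimizer with zero error, so Theorem 2 applies.

Conversely, suppose that $\liminf P_N=0$ with positive probability. Then $M=0$, and Theorem 2 provides a balanced $(H,u)$ with $\theta=Hu$ almost surely. In particular $|u|=1$.

Let ℓ be a linear functional that is negative on $K$, and let $f=\max(\ell,0)$. Since $\sum_ku_k(\ell(\theta)-\ell(h_k))=0$,

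$$\sum_k\mathbb E\big[s^2u_k\,(f(\theta)-f(h_k))(\ell(\theta)-\ell(h_k))\big]=-\sum_{k:\,\mu_k>0}\mu_kf(h_k)\big(\ell(\bar\theta_k)-\ell(h_k)\big).$$

If $\ell(h_k)>0$, then (7) implies $\ell(\bar\theta_k)\ge\ell(h_k)$. Hence the right side is at most zero. Each integrand on the left is nonnegative, so each vanishes almost surely. This holds simultaneously for all such ℓ with rational coefficients.

Suppose that $\theta\ne h_k$ and that one of these two points lies outside $K$. The functionals that are negative on $K$ and positive at that point form a nonempty open set. It contains a rational ℓ with $\ell(\theta)\neq\ell(h_k)$, and for this ℓ the product above is positive.

Consequently, almost surely, $u_k>0$ implies that $\theta=h_k$ or that both points lie in $K$. So θ is either one of the $h_k$ outside $K$ or a convex combination of those inside $K$. These possibilities form a closed set, which gives (12). □

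In particular, if all samples are normalized to the same size, then $K$ is empty, and $P_N\to0$ exactly when there are at most $r$ shapes. Variation in size changes this even when it carries no information about the shape.

**Corollary 3.** *Assume (A), and let $s$ be independent of θ. Suppose that Θ has more than $r$ points and lies in the convex hull of $r$ of its points, so that $M_N=0$. Then $P_N\to0$ almost surely if*

- *α > 0 and $s$ is unbounded, or*
- *α = 0 and $\mathbb Ee^{ts}=\infty$ for all $t>0$, or*
- *α < 0 and $\mathbb Es^{2-1/\alpha}=\infty$.*

*In all other cases $\liminf P_N>0$ almost surely.*

*Proof.* By independence, $\Theta_\infty=\Theta$ in the listed cases, and $\Theta_\infty$ is empty otherwise. Apply Corollary 2. □

**Table 2.** Values of α for which $P_N\to0$ in the setting of Corollary 3.

| distribution of the size | $P_N\to0$ exactly for |
|---|---|
| bounded | no α |
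| gamma | α > 0 |
| log-normal | α ≥ 0 |
| Pareto with index γ > 2 | α ≥ −1/(γ − 2) |

### 4.3 Orthogonality

One might expect a collapse to α-NMF to show up as a low value of τ. The opposite can happen. Below, $O_P$ and $o_P$ denote orders in probability.

**Theorem 3.** *Let α > 0, $r\ge2$ and $x=s\sum_k\omega_kv_k$. Here $v_1,\dots,v_r\in\Delta$ are linearly independent with positive entries, and ω is a random probability vector independent of $s$. Assume that*

$$\mathbb P(\omega_k=1)>0\ \text{ for all }k,\qquad p=\mathbb P(\omega_k>0\text{ for all }k)>0,$$

*and that $\mathbb P(s>t)\sim ct^{-\gamma}$ with $c>0$ and γ > 2. Let $\mathbf W$ be a global minimizer of α-PNMF.*

*(a) Almost surely, after permuting the columns, $h_k\to v_k$ and $N^{-1}\sum_is_i|u_i-\omega_i|\to0$. At least $(p-o(1))N$ rows of $\mathbf W$ contain no zero.*

*(b) A set of $O_P(1)$ rows carries a fraction $1-o_P(1)$ of the squared Euclidean norm of every column.*

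*(c) $\tau\to1$ in probability.*

*Proof.* (a) By Corollary 3, $P_N\to0=M$. By (4), the basis vectors lie in $V=\operatorname{conv}\{v_1,\dots,v_r\}$. Every limit in Lemma 3 satisfies $\theta=Hu$ π-almost everywhere. Each $v_k$ is an atom of θ and an extreme point of $V$, so it is a column of $H$. After permuting the columns for each $N$, we therefore have $h_k\to v_k$, and every limit π satisfies $u=\omega$.

Weak convergence on $\{|u|<L\}$, together with (10), now gives $\sum_is_i|u_i-\omega_i|=o(N)$. For fixed η > 0, only $o(N)$ samples with $s_i\ge\eta$ and $\min_k\omega_{ik}\ge\eta$ can thus have a zero in $u_i$. Letting $\eta\to0$ proves (a).

(b) The quantity $1-\omega_k$ is a linear function of θ that vanishes at $v_k$. Applying it to (4) gives

$$\sum_is_i^2u_{ik}(1-\omega_{ik})=o(m_k).\tag{13}$$

By weak convergence, the left side divided by $N$ has lower limit at least $\mathbb E[s^2\omega_k(1-\omega_k)]>0$. Hence

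$$m_k/N\to\infty\quad\text{almost surely}.\tag{14}$$

We next locate the samples that supply this weight. No row of $\mathbf W$ is zero. For α ≥ 1 such a row has infinite error. For α < 1, raising one of its entries to ε lowers its error by order $\varepsilon^{1-\alpha}$ and raises the other errors by $O(\varepsilon)$, by (2). So $\widehat{\mathbf X}=\mathbf W\mathbf W^T\mathbf X$ is positive, and the objective is differentiable at $\mathbf W$.

Put $Z_{ij}=X_{ij}/\widehat X_{ij}$ and $\Gamma_{ij}=(1-Z_{ij}^\alpha)/\alpha$. The gradient of the total error is $\Gamma\mathbf X^T\mathbf W+\mathbf X\Gamma^T\mathbf W$. After multiplication by $\alpha/\sqrt{m_k}$, the Karush-Kuhn-Tucker conditions read

$$\sum_jh_{kj}Z_{ij}^\alpha\le1-\ell_k(x_i),\qquad\text{with equality if }u_{ik}>0,\tag{15}$$

where $\ell_k$ is a linear functional that does not depend on $i$.

Define

$$\sigma=\min_l\max\{s_i:\theta_i=v_l\},\qquad I=\{i:s_i>\sigma/2\}.$$

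By (15), $\ell_k(x_i)\le1$ for all $i$. Hence $\ell_k(v_l)\le1/\sigma$ for all $l$, and so $\ell_k(x_i)\le s_i/\sigma$.

If $i\notin I$ and $u_{ik}>0$, the left side of (15) is therefore at least $1/2$. But $Z_{ij}\le1/(u_{ik}v_{\min})$, where $v_{\min}$ is the smallest entry of the $v_l$. We conclude that

$$u_{ik}\le2^{1/\alpha}/v_{\min}\qquad(i\notin I).\tag{16}$$

The expected number of sizes above $\eta N^{1/\gamma}$ tends to $c\eta^{-\gamma}$. Also,

$$\limsup_N\mathbb P(\sigma\le\eta N^{1/\gamma})\le\sum_l\exp\big(-c\,\mathbb P(\omega_l=1)\,\eta^{-\gamma}\big).$$

Thus the cardinality $\#I$, the ratio $N^{-1/\gamma}\max_is_i$ and the ratio $N^{1/\gamma}/\sigma$ are all $O_P(1)$.

Column $k$ of $\mathbf W$ is proportional to the vector $a_k$ with entries $a_{ik}=s_iu_{ik}$. By (16), its part outside $I$ has Euclidean norm $O(\sqrt N)$. That part contributes $O(N)$ to $m_k=\sum_is_ia_{ik}$, which is $o(m_k)$ by (14). The Cauchy-Schwarz inequality gives

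$$(1-o(1))\,m_k\le\sqrt{\#I}\,\max_is_i\,\|a_k\|_2,\qquad\text{so}\qquad m_kN^{-1/\gamma}=O_P(\|a_k\|_2).\tag{17}$$

By (14) and γ > 2, it follows that $\sqrt N=o_P(\|a_k\|_2)$. This proves (b).

(c) The sets $I_k=\{i\in I:\omega_{ik}>1/2\}$ are disjoint. By (13) and (17),

$$\sum_{i\in I\setminus I_k}a_{ik}\le\frac4\sigma\sum_is_ia_{ik}(1-\omega_{ik})=\frac{o(m_k)}\sigma=o_P(\|a_k\|_2).$$

Together with (b), this shows that the $k$-th normalized column is within $o_P(1)$ of a vector supported on $I_k$. All cosines between distinct columns therefore tend to zero in probability. □

**Remark 2:**

The probability $p$ can be arbitrarily close to one. Almost all rows of $\mathbf W$ are then dense, while τ approaches its maximum. By (14) and (17), the squared column norms $\|a_k\|_2^2/m_k$ also diverge in probability, so $\mathbf W\mathbf W^T$ is far from a projection matrix.

## 5 Conclusions

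Under assumption (A), we have characterized when the projective constraint of α-PNMF has no effect on the limiting optimal error. The answer depends on α and on the tail of the sample sizes near each shape. For α > 0, full support already makes the constraint ineffective, whereas normalizing the samples restores the link between vanishing error and clustering. A high orthogonality score does not by itself indicate a sparse factor.

These results do not contradict the experiments in [15], which use fixed datasets and a local algorithm. We have not analyzed the multiplicative updates, and Theorem 2 gives no rate of convergence. Both remain open, as does the value of the gap in case (ii).
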